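# Optimal Rates of Fixed-$k$ Nearest Neighbor Estimators for Arbitrary Density Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-$k$ nearest neighbor estimators of entropies and divergences use a bias correction tailored to the functional. We determine how well the best correction performs, for every continuous integrand. Consider $\beta$-Hölder densities in dimension $D$ that are bounded above and below. Among all averages of functions of a fixed, large enough number of neighbors, the optimal exponent of the root mean squared error is
$$\min\Big\{\frac{\theta}{2},\ \frac{4\beta}{4\beta+D}\Big\},$$
where $\theta\in[0,1]$ measures how far the integrand continues into the complex plane. For $\beta\ge D/4$, a divergence has a $\sqrt n$-consistent fixed-$k$ estimator if and only if its generator extends to $\mathbb C\setminus(-\infty,0]$ with polynomial growth. For total variation and the Bayes error, the optimal error with $k$ neighbors has order $((k+\log n)\log n)^{-1/2}$, from $k=1$ up to a power of $n$.

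## 1 Introduction

Singh and Póczos (2016) studied estimators of $\mathbb E_{X\sim P}[f(p(X))]$, and of its two-sample analogue, that average a function of the $k$-nearest neighbor ($k$-NN) distances with $k$ held fixed. Their analysis takes a bias correction for $f$ as given. It leaves open which functionals have a useful correction, and how many neighbors the other functionals need. Ryu et al. (2022) later obtained corrections by inverting a Laplace transform, when the inverse exists. This gives a sufficient condition. It does not say what can be achieved by approximate corrections, by corrections that change with $n$, or by using the positions of the neighbors.

The **main goal of this paper** is to answer these questions with matching upper and lower bounds. We allow the averaged term to be any measurable function of the vectors from a sample point to its $k$ nearest neighbors. The optimal error turns out to be governed by the complex singularities of $f$:

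- Fixed $k$ gives a polynomial rate exactly when $f$ is real analytic. We find the optimal exponent for every $f$, $\beta$ and $D$.
- Fixed $k$ gives the parametric rate exactly when $f$ extends, with polynomial growth, to a specific half-plane in each variable (for $\beta\ge D/4$).
- Taking $k=O(\log n)$ gives the parametric rate exactly when $f$ is real analytic (for $\beta>D/4$).
- For total variation, we find the order of the optimal error as a function of both $n$ and $k$.

| Functional | Best fixed-$k$ error | Neighbors needed |
|---|---|---|
| Shannon and Rényi entropies; KL, $\alpha$-, Hellinger and Jensen–Shannon divergences | $n^{-1/2}$ | bounded |
| Smoothed total variation $\int\sqrt{(p-q)^2+\eta^2q^2}$ | exponent $\theta/2$, with $0<\theta<1$ | unbounded for error $n^{-1/2}$; $O(\log n)$ suffice |
| Total variation, Bayes error | $1/\log n$ | a power of $n$ for any polynomial rate |

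*Table 1: Examples, for $\beta>D/4$. Errors are root mean squared errors.*

## 2 Problem statement and notation

Let $\mathcal X=\mathbb R^D/\mathbb Z^D$, with the Euclidean metric and Lebesgue measure. Fix $0<a<1<b$ and put $I=[a,b]$. For $\beta>0$, let $\Sigma$ be the set of densities on $\mathcal X$ with values in $I$ and $C^\beta$ norm at most $L$. For integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz. We assume that $L$ exceeds a constant $L_0(a,b,\beta,D)$.

We observe $s\in\{1,2\}$ independent IID samples of size $n$, with densities $p=(p_1,\dots,p_s)\in\Sigma^s$. The first sample is $X_1,\dots,X_n$. The target is
$$F(p)=\int p_1f(p)=\int\varphi(p),\qquad \varphi(z):=z_1f(z).$$
For $s=1$, $f$ is any continuous function on $I$, and the variable $z_2$ is omitted from all formulas. For $s=2$, we consider divergences: $\varphi(z)=z_2\,g(z_1/z_2)$, where the generator $g$ is continuous on $[a/b,b/a]$.

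Define
$$\Pi=\{z\in\mathbb C:\operatorname{Re}z>a/2\},\qquad \Lambda(z)=\prod_{j\le s}\frac{|z_j|^2}{a(2\operatorname{Re}z_j-a)}\quad(z\in\Pi^s).$$
The map $w=1-a/z$ sends $\Pi$ onto the unit disc, and each factor of $\Lambda$ equals $(1-|w_j|^2)^{-1}$. Each factor is convex in $z_j$ and is at least a constant times $1+|z_j|$.

Let $\omega$ be the bounded harmonic function on $\Pi\setminus I$ with boundary values $0$ on $I$ and $1$ on $\partial\Pi$. Set $\omega=0$ on $I$, and let $\Omega_t=\{\omega<t\}$. The domain $\Pi\setminus I$ is conformally an annulus, and the level curves of $\omega$ correspond to its circles. Thus the simply connected domains $\Omega_t$ grow from $I$ to $\Omega_1=\Pi$.

**Definition 1 (Continuation Index).** Let $\theta(f)$ be the supremum of the $t\in(0,1]$ such that $f$ extends holomorphically to $\Omega_t^s$, or $0$ if there is no such $t$. Call $f$ *moderate* if it extends holomorphically to $\Pi^s$ with $|f|\le C\Lambda^M$ for some $C$ and $M$.

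So $\theta(f)>0$ exactly when $f$ is real analytic on the closed set $I^s$. For $s=1$, $f$ is moderate exactly when $f(z)=\sum_jc_j(1-a/z)^j$ with polynomially bounded coefficients.

We write $E_N(\varphi)$ for the error of best uniform approximation of $\varphi(\cdot,z_2)$ on $I$ by polynomials of degree at most $N$, maximized over $z_2\in I$. We also put
$$T=T_{n,k}=\sqrt{(k+\log n)\log n},\qquad |u|=\textstyle\sum_ju_j\quad\text{for } u\in[0,\infty)^s.$$
The symbol $\lesssim$ hides constants, and $\lessapprox$ also hides powers of $\log n$. Constants depend on $k$ only when $k$ is fixed. All statements are for sufficiently large $n$.

## 3 Estimators

### 3.1 Local estimators

Let $\mathcal N_k(X_i)$ list, in order of length, the vectors from $X_i$ to its $k$ nearest other points in each sample.

**Definition 2 ($k$-Local Estimator).** An estimator is *$k$-local* if
$$\hat F=\frac1n\sum_{i=1}^n\xi(\mathcal N_k(X_i))$$
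for a measurable real *score* $\xi$, which may depend on $n$, $k$, $f$ and $\Sigma$. The optimal error is
$$R_{n,k}(f)=\inf_\xi\sup_{p\in\Sigma^s}\big(\mathbb E(\hat F-F(p))^2\big)^{1/2}.$$

This class contains every estimator of the form considered by Singh and Póczos (2016). It also contains weighted combinations over several values of $k$, and local likelihood fits to the neighbors. No boundedness or integrability is required of $\xi$.

### 3.2 A bias correction for exponentials

A ball of volume $u/n$ around $x$ is empty with probability close to $e^{-up(x)}$. If $f(z)\approx\int\psi(u)e^{-uz}du$, we can therefore estimate $f(p(x))$ by integrating the indicators of empty balls against $\psi$. However, a good approximation may need a polynomially large $\psi$. This amplifies the error caused by the variation of $p$ across the ball.

We remove that error by letting the ball contain a bounded number of points. Put
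$$J=\lceil D/\min(\beta,1)\rceil,\qquad u_*=(4/a)\log n.$$
Let $B$ be a ball of volume $u/n$. Let $\kappa$ and $\lambda$ be bounded functions vanishing outside $B$, with $\int\kappa=1$ and $\int|\kappa|\lesssim1$. Consider a sample $Y_1,\dots,Y_{n'}$, where $n'\in\{n-1,n\}$, with $N$ points in $B$. For a fixed integer $m\ge0$, define
$$Z=\mathbf 1\{N\le m+J\}\,\frac{(n'-m)!}{n'!}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{l=1}^m\lambda(Y_{i_l})\prod_{\substack{Y_i\in B\\ i\notin\{i_1,\dots,i_m\}}}\Big(1-\frac un\kappa(Y_i)\Big).\tag{1}$$
This statistic is determined by the $m+J+1$ points nearest to the center of $B$. Our fixed-$k$ scores for analytic $f$ are integrals of products of such statistics.

## 4 Related work

### 4.1 Estimating density functionals

For smooth $f$ and unrestricted estimators, the classical exponent is $\min\{1/2,4\beta/(4\beta+D)\}$. See Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996) and Robins et al. (2008). We use their third-order expansion and their lower bound construction.

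For non-smooth functionals, the method of unbiasedly estimating an approximation goes back to Lepski et al. (1999). It was developed by Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). Polyanskiy and Wu (2019) use complex analysis to evaluate bias–variance trade-offs in mixture models. In those works the obstruction is a lack of information. Here it comes from locality, and it appears even when unrestricted estimators attain the parametric rate.

### 4.2 Prior analysis of nearest neighbor estimators

The closest works are Singh and Póczos (2016) and Ryu et al. (2022), which give upper bounds for particular corrections. For Shannon entropy, the estimator of Kozachenko and Leonenko (1987) and its variants are analyzed by Delattre and Fournier (2017), Gao et al. (2017), Jiao et al. (2018) and Berrett et al. (2019). Moon et al. (2017) and Berrett and Samworth (2023) treat general smooth functionals with growing $k$. Wisler et al. (2018) fit polynomial weights to neighbor label counts. To our knowledge, no earlier work characterizes the functionals that fixed-$k$ estimators can handle, or finds their optimal rate for general $f$.

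Several of our tools are classical. The cone argument is due to Stone (1977). The use of the Efron–Stein inequality follows Biau and Devroye (2015). Add-one costs, and variance lower bounds obtained by conditioning on blocks, appear in Penrose and Yukich (2001). Lemma 5 adapts Walsh's theory of approximation by bounded analytic functions (Walsh, 1969). Appendix D uses the inversion operator of Hirschman and Widder (1955).

## 5 Discussion of assumptions

Working on the torus removes boundary bias, and the bound $p_j\ge a$ removes the difficulties of low-density regions. These assumptions strengthen the negative results, since the obstruction is then present for smooth positive densities without a boundary. They do restrict the upper bounds. Unlike Singh and Póczos (2016), we do not treat densities that approach zero. Our estimators also use knowledge of $a$, $b$ and $\beta$.

The condition $L\ge L_0$ lets a density take several prescribed values in $I$ on sets of fixed size.

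The half-plane $\Pi$ has a statistical meaning. Continue the likelihood ratio between exponential laws of rates $z$ and $a$ to complex $z$. It is square integrable exactly when $z\in\Pi$, and its second absolute moment is then $\Lambda(z)$.

## 6 Preliminary lemmas

All proofs are in the appendix. The first lemma is the main step in the lower bounds. It extracts an analytic approximation of the integrand from any accurate local estimator. The difficulty is that scores at nearby points may cancel, so the variance of the estimator need not control the size of the score. Put $\varphi^\circ(z)=\varphi(z)-\varphi(1,z_2)$.

**Lemma 3 (Holomorphic Means).** *Suppose a $k$-local estimator has worst-case root mean squared error $\rho<\infty$.*

*(a) There are constants $c,C>0$ such that $E_{CT}(\varphi)\lesssim\rho$ whenever $k\le cn$.*

*(b) If $k$ is fixed, there are $M=M(k,D)$ and an entire function $G$ such that*
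$$\sup_{I^s}|\varphi^\circ-G|\lessapprox\rho,\qquad |G|\lessapprox(1+\sqrt n\,\rho)\Lambda^M\ \text{ on }\Pi^s.$$

Comparing these approximations across sample sizes continues $f$ itself.

**Lemma 4 (Accuracy Forces Continuation).** *If $k$ is fixed and $R_{n,k}(f)\lessapprox n^{-\alpha}$ with $0<\alpha\le1/2$, then $\theta(f)\ge2\alpha$. If $\alpha=1/2$, then $f$ is moderate.*

The remaining lemmas serve the upper bounds. Write
$$\mathcal L\psi(z)=\int\psi(u)e^{-u\cdot z}du,\qquad \|\psi\|^2=\int|\psi(u)|^2e^{-a|u|}du.$$

**Lemma 5 (Approximate Laplace Inversion).** *Let $0<\vartheta<t\le1$. There is a complex neighborhood $\mathcal O$ of $I^s$ with the following property. If $c$ is holomorphic on $\Omega_t^s$ and real on $I^s$, then for each $\delta\in(0,1]$ there is a real $\psi$ supported in $[1,\infty)^s$ with*
$$\sup_{\mathcal O}|c-\mathcal L\psi|\lesssim\delta,\qquad\|\psi\|\lesssim\delta^{1-1/\vartheta}.$$

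**Lemma 6 (Exponential Statistics).** *For $0<u\le u_*$ and a sample with density $q\in\Sigma$, the statistic (1) satisfies*
$$\mathbb EZ=\Big(\int\lambda q\Big)^m\Big(e^{-u\int\kappa q}+O(n^{-1}e^{-3au/4})\Big).$$

**Lemma 7 (Variance).** *Fix $k$, and let $u\in(0,u_*]^s$. Suppose the score at $x$ depends on sample $j$ only through its points in the ball of volume $u_j/n$ around $x$. Suppose also that it vanishes unless, for each $j$, there are fewer than $k$ such points besides $x$. Then the estimator is $k$-local, and*
$$\operatorname{Var}\hat F\lesssim\frac{\mathbb E\xi^2}{n}\prod_j\frac{(1+u_j)^3}{u_j}.$$

## 7 Main results

We begin with the optimal exponent for a fixed number of neighbors.

**Theorem 8 (Optimal Fixed-$k$ Exponent).** *Suppose $\varphi$ is not affine. For all $\beta>0$, $D\ge1$ and every fixed $k\ge J+4$,*
$$\liminf_{n\to\infty}\frac{\log(1/R_{n,k}(f))}{\log n}=\min\Big\{\frac{\theta(f)}2,\ \frac{4\beta}{4\beta+D}\Big\}.$$
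*For smaller $k$, the right side is still an upper bound on the left side.*

The left side is the supremum of the $\alpha$ for which $R_{n,k}(f)=O(n^{-\alpha})$. Beyond $J+4$, no fixed increase of $k$ changes it. The next theorem identifies when the parametric rate holds with no loss at all.

**Theorem 9 (Parametric Rate).**

*(a) Let $\beta\ge D/4$. Then $R_{n,k}(f)=O(n^{-1/2})$ for some fixed $k$ if and only if $f$ is moderate.*

*(b) Let $\beta>D/4$. Then $R_{n,k_n}(f)=O(n^{-1/2})$ for some $k_n=O(\log n)$ if and only if $f$ is real analytic on $I^s$.*

For divergences, the criterion in (a) does not depend on $a$ or $b$.

**Corollary 10 (Divergences).** *Let $\beta\ge D/4$. The divergence $\int p_2\,g(p_1/p_2)$ has a fixed-$k$ estimator with error $O(n^{-1/2})$ if and only if $g$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and, for some $C$ and $M$,*
$$|g(w)|\le C\Big(\frac{|w|+|w|^{-1}}{\pi-|\arg w|}\Big)^M.$$

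The standard divergences in Table 1 pass this test. The convex, real analytic generator $\sqrt{(w-1)^2+\eta^2}$ fails it for every $\eta>0$. Its branch points $1\pm i\eta$ are ratios of points of $\Pi$, so $0<\theta<1$.

We now turn to integrands of finite smoothness and let $k$ grow.

**Theorem 11 (Dependence on $k$).**

*(a) For every $f$ and all $k\le cn$, we have $R_{n,k}(f)\gtrsim E_{CT}(\varphi)$.*

*(b) Suppose $f$ has a $C^\gamma$ extension to a neighborhood of $I^s$. Put $\gamma'=\max(\gamma,1)$ and $\beta'=\min(\beta,2)$, and fix*
$$0<\nu<\min\Big\{\frac1{\gamma'},\ \frac{2\beta'}{2\beta'+\gamma'D}\Big\}.$$
*Then $R_{n,k}(f)\lesssim T^{-\gamma}$ uniformly over $1\le k\le n^\nu$. This is attained by a score that uses only the $k$-th neighbor distance in each sample.*

Bernstein's theorem states that $|z-1|$ cannot be uniformly approximated on $I$ by polynomials of degree $N$ with error below $c/N$ (see DeVore and Lorentz, 1993). Taking $\gamma=1$ therefore gives matching bounds.

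**Corollary 12 (Total Variation).** *Fix $0<\nu<2\beta'/(2\beta'+D)$. For the total variation $\frac12\int|p_1-p_2|$, and hence for the Bayes error $\frac12\int\min(p_1,p_2)$,*
$$R_{n,k}\asymp\frac1{\sqrt{(k+\log n)\log n}}\qquad\text{uniformly over }1\le k\le n^\nu.$$

## 8 Conclusions and discussion

The optimal fixed-$k$ exponent is the smaller of two quantities. One is the classical limit imposed by the roughness of the density. The other is set by the complex singularities of the integrand.

**Choice of $k$:** Singh and Póczos (2016) argued that, given a correction and assuming their bias bound is tight, increasing $k$ cannot improve the worst-case rate. Theorem 8 says precisely when fixed $k$ reaches the classical exponent: this happens if and only if
$$\theta(f)\ge\min\{1,\ 8\beta/(4\beta+D)\}.$$
For the other analytic functionals, logarithmically many neighbors restore the parametric rate when $\beta>D/4$. For total variation, one neighbor is as good as $\log n$ neighbors up to a constant, and error $n^{-\alpha}$ requires $k\gtrsim n^{2\alpha}/\log n$ for $0<\alpha\le 1/2$.

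Theorem 8 determines an exponent only, and leaves subpolynomial factors open. We have not tried to minimize the number $J+4$.

## A Proofs of Lemmas

### A.1 Proof of Lemma 3

For a configuration $\mathbf X$ of points from the $s$ samples, let $S(\mathbf X)$ be the sum of the scores at its first-sample points. On the full data, $S=n\hat F$ and $\operatorname{Var}S\le n^2\rho^2$. Define the add-one cost
$$\Delta_x=S(\mathbf X\cup\{x\})-S(\mathbf X),$$
where $x$ joins the first sample. Unless stated otherwise, $\mathbf X$ is the data with $X_n$ removed. Resampling $X_n$ gives, for every $p\in\Sigma^s$,
$$\iint\mathbb E(\Delta_x-\Delta_{x'})^2dx\,dx'\le2a^{-2}\operatorname{Var}S\lesssim n^2\rho^2.\tag{2}$$

**Step 1: a search that determines $\Delta_x$.** Partition $\mathbb R^D$ into finitely many cones of positive solid angle and angular diameter less than $\pi/3$. Define $r$ by $nr^D=C_0(k+\log n)$. The *search from $x$* has two stages.

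1. In each cone with apex $x$, and for each sample, move outward until $k+1$ points are found. If radius $r$ is reached first, stop and declare failure.
2. Around $x$, and around each first-sample point just found, grow a ball for each sample until the $k$ nearest other points of that sample are found.

The balls in stage 2 have radius at most $2r$, so the search stays inside the *window* $B(x,3r)$. For $C_0$ large, it fails with probability at most $n^{-4}$, by the Chernoff bound.

Suppose the search succeeds, and let $y$ be a first-sample point not found in stage 1. The points found in its cone are closer to $y$ than $x$ is. Hence adding $x$ does not change the score at $y$. It follows that $\Delta_x$ is a translation-invariant function of the outcome of a successful search.

For disjoint windows, put
$$e(x,x')=(\Delta_x-\Delta_{x'})\mathbf 1\{\text{both searches succeed}\}.$$
Its law depends only on the densities inside the two windows. Let $\bar e(z)$ be its mean when they equal $z\in I^s$ on the first window and $\mathbf 1=(1,\dots,1)$ on the second. Define
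$$G_0(z)=\int_1^{z_1}\bar e(\zeta,z_2)\,d\zeta.$$

**Step 2: $G_0$ approximates $\varphi^\circ$ up to an affine function.** Fix affinely independent points $v_0=\mathbf 1,v_1,\dots,v_s$ of $I^s$. Let $l_0(z),\dots,l_s(z)$ be the corresponding barycentric coordinates of $z$.

Given $z\in I^s$, construct $p$ depending only on the first spatial coordinate, as follows. It has separate plateaus of width $w$ at the values $z,v_0,\dots,v_s$. One further plateau fills the remaining space, and its value makes each $p_j$ integrate to one. Consecutive plateaus are joined by smooth interpolations of width $w$. For a small constant $w$ and a large $L_0$, we have $p\in\Sigma^s$ for every $z$.

Construct $\tilde p$ by widening the plateau at $z$ by $\eta$ and changing the width of the plateau at $v_j$ by $-\eta l_j(z)$. Choose the constant $\eta>0$ so that all widths remain at least $w/2$. The total width and the masses are unchanged, so $\tilde p\in\Sigma^s$. The transition layers of $\tilde p$ are translates of those of $p$. Since $k\le cn$, we may assume $r<w/100$.

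Restricting (2) to two plateaus shows that the variable defining $\bar e(z)$ satisfies
$$\mathbb E e^2\lesssim n^2\rho^2\qquad\text{for all }z\in I^s.\tag{3}$$

Let $p^\tau=(1+\tau(p_1-1),p_2)\in\Sigma^s$ for $0\le\tau\le1$. Let $x'$ be uniform on the middle half of the plateau at $v_0$. Differentiate the product density, and use the symmetry of $\hat F$ and $\int(p_1-1)=0$. This gives
$$\frac d{d\tau}\mathbb E_{p^\tau}\hat F=\int(p_1(x)-1)\,\mathbb E_{p^\tau}(\Delta_x-\Delta_{x'})\,dx.$$
Only points $x$ outside the plateau at $v_0$ contribute, so the two windows are disjoint. By (2) and Cauchy–Schwarz, replacing $\Delta_x-\Delta_{x'}$ with $e(x,x')$ costs $O(\rho/n)$. The biases at $\tau=0$ and $\tau=1$ are at most $\rho$. Therefore
$$\int\varphi^\circ(p)=\int\Gamma_p+O(\rho),\qquad \Gamma_p(x):=(p_1(x)-1)\int_0^1\mathbb E_{p^\tau}e(x,x')\,d\tau.$$

The value $\Gamma_p(x)$ depends only on $p(x+\cdot)$ restricted to $B(0,3r)$. It equals $G_0(v)$ when the window lies in a plateau at $v$. Subtract the identity for $p$ from the same identity for $\tilde p$. All contributions within distance $3r$ of a transition layer cancel exactly, and we obtain
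$$(\varphi^\circ-G_0)(z)-\sum_jl_j(z)(\varphi^\circ-G_0)(v_j)=O(\rho).\tag{4}$$

**Step 3: proof of (a).** Let $v\lesssim(k+\log n)/n$ be the volume of a window. A point of sample $j$ falls in the first window, the second window, or neither with probabilities $z_jv$, $v$ and $1-z_jv-v$. Within either window it is uniform. So the likelihood ratio of $z$ against $y\in I^s$ is a polynomial in $z$. For complex $z$, its second absolute moment is at most $\prod_j(1+Cv|z_j-y_j|^2)^n$. By (3), $\bar e$ is a polynomial with
$$|\bar e(z)|\lesssim n\rho\exp\big(C(k+\log n)\operatorname{dist}(z,I^s)^2\big).$$

Take $\varrho=\sqrt{\log n/(k+\log n)}$. For $z_2\in I$, the function $G_0(\cdot,z_2)$ is then bounded by $\rho n^{C}$ on the Bernstein ellipse of $I$ with parameter $e^\varrho$. Truncating its Chebyshev series at degree $N$ gives error $\lesssim\rho n^Ce^{-N\varrho}/\varrho$. Since $T\varrho=\log n$, this is at most $\rho$ when $N$ is a large multiple of $T$. Together with (4), this proves (a).

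**Step 4: Poisson comparison.** From now on $k$ is fixed. A search finds $N_j\le k'$ points of sample $j$, where $k'$ depends only on $k$ and $D$. It also certifies that a region of volume $U_j/n$ contains no other point of that sample. This region is determined by the points found, and $U_j\lesssim\log n$.

Suppose the densities equal $z$ on the window, and sample $j$ has size $n_j$. The likelihood of the outcome is
$$\prod_j\frac{n_j!}{(n_j-N_j)!}z_j^{N_j}\Big(1-\frac{z_jU_j}n\Big)^{n_j-N_j}.\tag{5}$$
For Poisson processes of intensities $nz_j$, it is $\prod_j(nz_j)^{N_j}e^{-z_jU_j}$. Write $\mathsf E_z$ for Poisson expectation, $A$ for the event of success, and $\pi_z=\mathsf E_z\mathbf 1_A=1-O(n^{-4})$.

The same formulas apply to two disjoint windows, with counts and searched masses added. When $n_j\in\{n-1,n\}$, the ratio of the two likelihoods is uniformly $1+O(\log^2n/n)$. The two Poisson searches are independent. By (3), $\Delta\mathbf 1_A$ is square integrable under $\mathsf E_z$, and
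$$\bar e(z)=\pi_{\mathbf 1}\mathsf E_z[\Delta\mathbf 1_A]-\pi_z\mathsf E_{\mathbf 1}[\Delta\mathbf 1_A]+O(\rho\log^2n).$$

Let $\mathbf a=(a,\dots,a)$, $d_0=\mathsf E_{\mathbf a}[\Delta\mid A]$ and $d=(\Delta-d_0)\mathbf 1_A$. The last display is unchanged if we replace $\Delta\mathbf 1_A$ with $d$. Evaluating it at $z=\mathbf a$ gives $|\mathsf E_{\mathbf 1}d|\lesssim n\rho$. Hence
$$\bar e(z)=\pi_{\mathbf 1}\mathsf E_zd-\mathsf E_{\mathbf 1}d+O(\rho\log^2n)\qquad\text{on }I^s.\tag{6}$$

**Step 5: a sharper bound on $d$.** We claim that
$$\mathsf E_{\mathbf a}d^2\lesssim n\rho^2\log n.\tag{7}$$
Use a density from Step 2 with a plateau at $\mathbf a$. Tile $\mathcal X$ by *small cubes* of side $\asymp r$, whose volume is a large multiple of the window volume. Let $\delta$ be their diameter. Tile $\mathcal X$ also by cubic *cells* of side $\asymp r$. Take this side larger than $2\delta$, and large enough that two uniform points of a cell have disjoint windows with probability at least $1/2$. There are $n_0\asymp n/\log n$ cells.

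Call $X_1,\dots,X_{n_0}$ *free*, and call all other data the *background*. In this step, add-one costs and searches refer to the background. A free point is *isolated* if no other free point lies in its cell or in an adjacent cell. With probability bounded below, a given free point is isolated and its cell lies in the middle half of the plateau at $\mathbf a$. This event is independent of the background.

Let $\mathcal G$ be the event that every small cube contains at least $k+1$ background points of each sample. On $\mathcal G$, all $k$-NN distances are at most $\delta$, however the free points are placed. The cost of adding a point then depends only on the points within $2\delta$ of it.

Condition on the background, the cells of all free points, and the positions of the non-isolated free points. The isolated points are conditionally independent. On $\mathcal G$, the sum $S$ equals a constant plus $\sum_{i\text{ isolated}}\Delta_{X_i}$. The conditional variances therefore add, and
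$$n^2\rho^2\ge\operatorname{Var}S\gtrsim n_0\,\mathbb E\big[\mathbf 1_{\mathcal G}(\Delta_y-\Delta_{y'})^2\big].$$
Here $y$ and $y'$ are independent uniform points of a random cell in the middle half of the plateau.

Restrict this expectation to disjoint windows and successful searches. Given the outcomes of the two searches, the remaining points are independent and have density at least $a$ on the unsearched region. That region contains at least half of each small cube. The Chernoff and union bounds show that $\mathcal G$ has conditional probability at least $1/2$. By (5), with $n_1=n-n_0$, the likelihood of the two outcomes is at least a constant times their Poisson likelihood. The last expectation is thus at least a constant times $2\pi_{\mathbf a}\mathsf E_{\mathbf a}d^2$. This proves (7).

**Step 6: proof of (b).** We have $\mathsf E_zd=\mathsf E_{\mathbf a}[dW_z]$, where
$$W_z=\prod_j(z_j/a)^{N_j}e^{-(z_j-a)U_j}.$$
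This formula defines an entire function of $z$. For $z\in\Pi^s$, put $y_j=2\operatorname{Re}z_j-a>0$. Then
$$\mathsf E_{\mathbf a}|W_z|^2=\mathsf E_y\prod_j\Big(\frac{|z_j|^2}{ay_j}\Big)^{N_j}\le\Lambda(z)^{k'}.$$
Put $G_1(z)=\pi_{\mathbf 1}\int_1^{z_1}\mathsf E_{\mathbf a}[d\,W_{(\zeta,z_2)}]\,d\zeta$. By (7), Cauchy–Schwarz and the convexity of the factors of $\Lambda$,
$$|G_1|\lesssim\rho\sqrt{n\log n}\,\Lambda^{k'+1}.$$
By (4) and (6), $\varphi^\circ-G_1$ is within $O(\rho\log^2n)$ of an affine function on $I^s$. That affine function has size $\lessapprox1+\sqrt n\rho$ on $I^s$, and hence size $\lessapprox(1+\sqrt n\rho)\Lambda$ on $\Pi^s$. Adding it to $G_1$ gives $G$. ∎

### A.2 Proof of Lemma 4

For $H$ holomorphic on $\Pi^s$ and $0<t<t'<1$,
$$\sup_{\Omega_t^s}|H|\le\Big(\sup_{I^s}|H|\Big)^{1-t/t'}\Big(\sup_{\Omega_{t'}^s}|H|\Big)^{t/t'}.\tag{8}$$
For $s=1$ this is Hadamard's three circles theorem. For $s=2$, the maximum principle reduces it to points with $\omega(z_1)=\omega(z_2)=t$. Let $\sigma$ be the rotation of the annulus $\Pi\setminus I$ that sends $z_1$ to $z_2$, and apply the three circles theorem to $\zeta\mapsto H(\zeta,\sigma(\zeta))$.

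In the coordinate $w=1-a/z$, Schwarz reflection across the unit circle gives $1-\omega\asymp1-|w|^2$. Thus $\Lambda(z)\asymp\prod_j(1-\omega(z_j))^{-1}$.

Let $G^{(n)}$ be the function of Lemma 3(b) for an estimator with error $\lessapprox n^{-\alpha}$. Applying (8) to $G^{(2n)}-G^{(n)}$ gives
$$\sup_{\Omega_t^s}|G^{(2n)}-G^{(n)}|\lessapprox(1-t')^{-sM}n^{-\alpha+t/(2t')},$$
uniformly in $t$ and $t'$. If $t<2\alpha$ and $t'$ is close to $1$, this is summable over $n=2^i$. So $\varphi^\circ$ extends to $\Omega_{2\alpha}^s$.

If $\alpha=1/2$, take $t'=(1+t)/2$. The sum is then at most a constant times
$$(1-t)^{-sM}\sum_ii^C2^{-i(1-t)/4}\lesssim(1-t)^{-C'},$$
so $\varphi^\circ$ is moderate.

For $s=1$, $\varphi-\varphi^\circ$ is constant. For $s=2$, the analyticity of $\varphi^\circ$ in $z_1$ shows that $g$ is smooth. Homogeneity then gives
$$\partial_2^2\varphi(1,z_2)=z_2^{-2}\,\partial_1^2\varphi^\circ(1,z_2).$$
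Integrating twice extends $\varphi(1,\cdot)$, and hence $\varphi$, to the same domain. Cauchy's estimates and integration along segments preserve moderate growth. Finally, $f=\varphi/z_1$. ∎

### A.3 Proof of Lemma 5

It suffices to find $\psi$ supported in $(0,\infty)^s$. We can then apply the result to $c(z)e^{z_1+\dots+z_s}$ and translate $\psi$. We may also allow complex $\psi$ and take its real part at the end, since our $\mathcal O$ is symmetric under conjugation.

The function $1-\omega$ is superharmonic on $\Pi$, harmonic off $I$, and zero on $\partial\Pi$. By the Riesz representation theorem, there are $V>0$ and a probability measure $\mu$ on $I$ such that
$$\int\log\Big|\frac{z-y}{z+y-a}\Big|\,d\mu(y)=-V(1-\omega(z)).$$
Choose $N$-point empirical measures on $I$ converging weakly to $\mu$. Let $B_N(z)=\prod(z-y)/(z+y-a)$, where the product is over their atoms, and let $B_0=1$. Then $|B_N|=1$ on $\partial\Pi$, and $N^{-1}\log|B_N|\to-V(1-\omega)$ locally uniformly on $\Pi\setminus I$.

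Choose $t'<t$ and $\eta>0$ with $t'-2\eta>\vartheta$. For $\zeta$ on the curve $\mathcal C=\{\omega=t'\}$, set
$$H_N(z,\zeta)=\frac1{\zeta-z}\Big(\frac{B_N(z)}{B_N(\zeta)}-\frac{B_{N+1}(z)}{B_{N+1}(\zeta)}\Big).$$
For $z\in\Omega_\eta$, the maximum principle gives $|H_N|\lesssim e^{-NV(t'-2\eta)}$, and the series $\sum_NH_N$ telescopes to $1/(\zeta-z)$.

As a function of $z$, $H_N$ is rational, has no pole in $\overline\Pi$, and vanishes at infinity. So $H_N(\cdot,\zeta)=\mathcal L\psi_{N,\zeta}$ for some $\psi_{N,\zeta}$. Plancherel's theorem on $\partial\Pi$ gives $\|\psi_{N,\zeta}\|\lesssim e^{NV(1-t'+\eta)}$.

Insert these series into Cauchy's formula for $c$ on $\mathcal C^s$, and keep the terms with $N_1+\dots+N_s<N$. The error on $\mathcal O=\Omega_\eta^s$ is $\lesssim e^{-NV\vartheta}$. The retained terms equal $\mathcal L\psi$ with $\|\psi\|\lesssim e^{NV(1-\vartheta)}$. Choose $N$ so that $e^{-NV\vartheta}\asymp\delta$. ∎

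### A.4 Proof of Lemma 6

Put $P=\int_Bq$ and $A=P-(u/n)\int\kappa q$. Summing over the number $j$ of remaining points in $B$ gives
$$\mathbb EZ=\Big(\int\lambda q\Big)^m\sum_{j=0}^J\binom{n'-m}jA^j(1-P)^{n'-m-j}.$$
Let $r\asymp(u/n)^{1/D}$ be the radius of $B$. The quantity $A$ vanishes for constant $q$, so $n|A|\lesssim ur^{\min(\beta,1)}=o(1)$. The omitted terms $j>J$ therefore total at most
$$C(n|A|)^{J+1}e^{-au}\lesssim u^{J+2}e^{-au}/n.$$
The complete binomial sum is
$$\Big(1-\frac un\int\kappa q\Big)^{n'-m}=e^{-u\int\kappa q}\big(1+O((1+u)^2/n)\big).$$
Since $\int\kappa q\ge a-o(1)$, both errors are $O(n^{-1}e^{-3au/4})$. ∎

### A.5 Proof of Lemma 7

The $k$ nearest neighbors show whether a ball contains fewer than $k$ points, and list those points when it does. So the estimator is $k$-local.

Let $r_j$ be the radius for sample $j$, and let $\xi_i$ be the score at $X_i$. For an observation $l$ of sample $j$, draw an independent replacement. Let $A_l$ be the set of $i$ such that $X_i$ is within $r_j$ of the observation or of its replacement. The Efron–Stein inequality and exchangeability give
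$$\operatorname{Var}(n\hat F)\le2\sum_l\mathbb E\Big(\sum_{i\in A_l}|\xi_i|\Big)^2.$$
A set of diameter less than $r_1$ contains at most $k$ first-sample points with nonzero score. By covering, the inner sum has $O(1+|u|/u_1)$ nonzero terms.

If $\xi_i\ne0$, then $i\in A_l$ on account of the original position for at most $sk$ values of $l$. The conditional expected number of further $l$, on account of the replacements, is $O(|u|)$. By Cauchy–Schwarz, the right side is $\lesssim(1+|u|/u_1)(1+|u|)\,n\,\mathbb E\xi^2$. This implies the claim. ∎

## B Proof of the Optimal Exponent

Fix a smooth even kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil2\beta\rceil+1$. Write $K_h=h^{-D}K(\cdot/h)$ and $p^h=K_h*p$, componentwise. We use the standard bounds
$$\|p_j^h-p_j\|_\infty\lesssim h^\beta,\qquad\Big|\int v\,(p_j^h-p_j)\Big|\lesssim h^{2\beta}\|v\|_{C^\beta}.\tag{9}$$
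The second is familiar from quadratic functionals (compare Giné and Nickl, 2008). To verify it, note that the Fourier coefficients of a $C^\beta$ function at frequencies of size $2^i$ have $\ell^2$ norm $O(2^{-i\beta})$. At these frequencies, the multiplier of $q\mapsto K_h*q-q$ is $O(\min\{1,(2^ih)^{2\beta+1}\})$. Now sum over $i$.

### B.1 Upper bound on the error

If $\theta(f)=0$, the zero score suffices. Otherwise, fix $0<\vartheta<\theta(f)$ and put
$$\varepsilon=n^{-\min\{\vartheta/2,\ 4\beta/(4\beta+D)\}}.$$
We show that $R_{n,J+4}(f)\lessapprox\varepsilon$.

Choose $\ell$ so that a ball of radius $2\ell$ has volume $1/n$. Note that $\ell^{4\beta}\lesssim\varepsilon$. For a multi-index $m$ with $|m|\le3$ and for $0\le h\le\ell$, define
$$A(c,m,h)=\int p_1^\ell\,c(p^\ell)\,(p^h-p^\ell)^m,$$
where $p^h=p$ when $h=0$.

**Estimating one term.** We claim that, for $h>0$ and $\psi$ supported in $[1,\infty)^s$, the quantity $A(\mathcal L\psi,m,h)$ has a $(J+4)$-local estimator with error
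$$\lessapprox\|\psi\|\,n^{-1/2}(\ell/h)^{D(|m|-1)_+/2}.\tag{10}$$

Let $u\in[1,u_*]^s$, $x=X_i$ and $y\in B(x,\ell)$. Let $Z_j(y)$ be the statistic (1) for sample $j$, excluding $X_i$, on the ball of volume $u_j/n$ around $x$. Use order $m_j$ and
$$\kappa=K_\ell(\cdot-y),\qquad\lambda=(K_h-K_\ell)(\cdot-y).$$
Both functions are supported in that ball. Define the score
$$\xi_u=\int K_\ell(x-y)\prod_jZ_j(y)\,dy.$$
By Lemma 6, its mean is $A(e^{-u\cdot z},m,h)+O(n^{-1}e^{-3a|u|/4})$.

To bound its second moment, put $t=h/\ell$. Then
$$|1-u_j\kappa/n|\lesssim\log n,\qquad |\lambda(Y)|/n\lesssim1+t^{-D}\mathbf 1\{|Y-y|\le h\}.$$
Let $\mathcal E$ be the event that each of the $s$ balls contains at most $J+3$ points of its sample, besides $x$. For $q\ge2$, let $\mathcal E_q$ be the event that some $q$ other points in $B(x,2\ell)$ form a set of diameter at most $2h$. Let $\mathcal E_1$ be the sure event.

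The score vanishes off $\mathcal E$. On $\mathcal E$, each $Z_j$ has boundedly many terms and factors. Integrating over $y$ gives
$$|\xi_u|\lessapprox\mathbf 1_{\mathcal E}\sum_{q=1}^{\max(|m|,1)}t^{-D(q-1)}\mathbf 1_{\mathcal E_q}.$$
A union bound over $q$-tuples gives $\mathbb P(\mathcal E\cap\mathcal E_q)\lessapprox t^{D(q-1)}e^{-a|u|}$. By Lemma 7, the estimator with score $\xi_u$ has standard deviation
$$\lessapprox n^{-1/2}e^{-a|u|/2}t^{-D(|m|-1)_+/2}.$$

Now use the score $\int_{[1,u_*]^s}\psi(u)\xi_u\,du$. Its bias, including the truncation at $u_*$, is $O(\|\psi\|/n)$ by Cauchy–Schwarz. Minkowski's inequality and Cauchy–Schwarz bound its standard deviation by (10). This proves the claim.

**Combining the terms.** Taylor's theorem gives
$$F(p)=\sum_{|m|\le3}A(c_m,m,0)+O(\ell^{4\beta}),\qquad c_m=\frac{\partial^m\varphi}{m!\,z_1}.$$
Lemma 5 applies to each $c_m$. For $m=0$, use it with $\delta=\varepsilon$. By (10), the total error for this term is $\lessapprox\varepsilon+n^{-1/2}\varepsilon^{1-1/\vartheta}\le2\varepsilon$.

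For $|m|\ge1$, put $b_m(h)=\ell^{\beta(|m|-2)_+}h^{2\beta}$. For $c$ holomorphic on $\mathcal O$,
$$|A(c,m,h)-A(c,m,0)|\lesssim b_m(h)\sup_{\mathcal O}|c|.\tag{11}$$
Indeed, the difference of the monomials is a sum of terms $p_j^h-p_j$ multiplied by $|m|-1$ factors. Each factor has supremum norm $O(\ell^\beta)$ and $C^\beta$ norm $O(1)$, so a product of two has $C^\beta$ norm $O(\ell^\beta)$. Cauchy's estimates bound the $C^\beta$ norm of $p_1^\ell c(p^\ell)$. Thus (11) follows from (9).

Let $h_i=2^{-i}\ell$, and let $i_*=O(\log n)$ be the first index with $b_m(h_{i_*})\le\varepsilon$. Since $A(c_m,m,\ell)=0$,
$$A(c_m,m,0)=\sum_{i=1}^{i_*}\big[A(c_m,m,h_i)-A(c_m,m,h_{i-1})\big]+O(\varepsilon).$$
In the $i$-th bracket, replace $c_m$ by the approximation from Lemma 5 with $\delta=\varepsilon/b_m(h_{i-1})$. By (11), this costs $O(\varepsilon)$. By (10), the resulting bracket can be estimated with error $\lessapprox\sigma(h_{i-1})$, where
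$$\sigma(h)=n^{-1/2}\Big(\frac\varepsilon{b_m(h)}\Big)^{1-1/\vartheta}\Big(\frac\ell h\Big)^{D(|m|-1)/2}.$$

The relevant $h$ lie in $[h_*,\ell]$, where $b_m(h_*)=\varepsilon$. Since $\sigma$ is a power of $h$, it suffices to check the endpoints. At the upper endpoint, $\sigma(\ell)\le n^{-1/2}\varepsilon^{1-1/\vartheta}\le\varepsilon$. At the lower endpoint there are three cases.

- If $|m|=1$, then $\sigma(h_*)=n^{-1/2}\le\varepsilon$.
- If $|m|=2$, then $h_*=\varepsilon^{1/(2\beta)}$ and $\sigma(h_*)\asymp n^{-1}\varepsilon^{-D/(4\beta)}\le\varepsilon$.
- If $|m|=3$, then $(\ell/h_*)^2=\ell^3\varepsilon^{-1/\beta}\lesssim\ell\varepsilon^{-1/(2\beta)}$, because $\ell^{4\beta}\lesssim\varepsilon$. So the bound of the previous case applies up to a constant.

Summing these $O(\log n)$ estimators gives a $(J+4)$-local estimator with error $\lessapprox\varepsilon$. Finally, let $\vartheta\uparrow\theta(f)$.

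### B.2 Lower bound on the error

If $\theta(f)=0$, Lemma 4 excludes every polynomial rate.

Otherwise $\varphi$ is analytic and not affine, so $\partial_1^2\varphi(z)\ne0$ at some interior point $z$ of $I^s$. We apply the construction of Birgé and Massart (1995) on a plateau at $z$. Perturb $p_1$ by smooth mean-zero bumps of height $ch^\beta$ on $\asymp h^{-D}$ disjoint cubes of side $h$, with independent random signs. For every choice of signs, $F$ moves in the same direction by an amount of order $c^2h^{2\beta}$. The $\chi^2$ divergence of the mixture from the unperturbed law is at most $\exp(Cc^4n^2h^{4\beta+D})-1$. Taking $h=n^{-2/(4\beta+D)}$ and $c$ small shows that every estimator has error $\gtrsim n^{-4\beta/(4\beta+D)}$.

Similarly, one fixed bump with heights $c$ and $c+n^{-1/2}$ gives the two-point bound $\gtrsim n^{-1/2}$. So any attainable exponent $\alpha$ is at most $\min\{1/2,4\beta/(4\beta+D)\}$. Lemma 4 then gives $\alpha\le\theta(f)/2$. This proves Theorem 8. ∎

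## C Proof of the Parametric Rate Criteria

### C.1 Proof of Theorem 9(a)

Necessity is Lemma 4. For sufficiency, suppose $|f|\lesssim\Lambda^M$, and fix an integer $m>2M+J+4$. Laplace inversion gives $f(z)=\prod_jz_j^m\cdot\mathcal L\psi(z)$, with $\psi$ real and supported in $[0,\infty)^s$. Placing the inversion contours at $\operatorname{Re}z_j=a/2+1/u_j$ shows that
$$|\psi(u)|\lesssim\prod_je^{au_j/2}u_j^M(1+1/u_j)^{2M+1-m}.\tag{12}$$

For $u\in(0,u_*]^s$, let $r_j$ be the radius of a ball of volume $u_j/n$. At $x=X_i$, form the statistic $Z_j$ in (1) on $B(x,r_j)$, with order $m$ and $\kappa=\lambda=K_{r_j}(\cdot-x)$. Put $\xi_u=\prod_jZ_j$ and $H_u(z)=e^{-u\cdot z}\prod_jz_j^m$. Lemma 6 gives
$$\mathbb E\xi_u=\int p_1H_u\big((p_j^{r_j})_j\big)+O(n^{-1}e^{-3a|u|/4}).$$
Expand $H_u$ to first order at $p$. Apply the second bound in (9) to the linear term and the first bound to the remainder. Since $r_j^{2\beta}\lesssim u_j^{2\beta/D}n^{-1/2}$,
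$$\mathbb E\xi_u=\int p_1H_u(p)+O(n^{-1/2}e^{-3a|u|/4}).\tag{13}$$

Here $|u_j\kappa/n|\lesssim1$, so $|Z_j|\lesssim u_j^{-m}\mathbf 1\{m\le N_j\le m+J\}$, where $N_j$ is the count in the $j$-th ball. It follows that $\mathbb E\xi_u^2\lesssim\prod_ju_j^{-m}(1+u_j)^Je^{-au_j}$. By Lemma 7, the corresponding estimator has standard deviation
$$\lesssim n^{-1/2}\prod_ju_j^{-(m+1)/2}(1+u_j)^{(J+3)/2}e^{-au_j/2}.\tag{14}$$

By our choice of $m$, both (14) and the error in (13) are integrable against (12), with integrals $O(n^{-1/2})$. Truncation at $u_*$ costs $O(1/n)$. So the score $\int_{(0,u_*]^s}\psi(u)\xi_u\,du$ attains error $O(n^{-1/2})$ with $k=m+J+1$. ∎

### C.2 Proof of Theorem 9(b)

For necessity, Lemma 3(a) gives $E_{C\log n}(\varphi)\lesssim n^{-1/2}$. So $E_N(\varphi)$ decays geometrically. By Bernstein's characterization of analytic functions, $\varphi(\cdot,z_2)$ is analytic on $I$ for every $z_2\in I$. For $s=2$ this makes $g$ analytic on $[a/b,b/a]$. In both cases $f$ is analytic.

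For sufficiency, truncate the Chebyshev series of $f$. This gives a polynomial $Q$ of degree $N\le C_1\log n$ with $|f-Q|\le1/n$ on a fixed complex neighborhood of $I^s$. Choose $h$ with $nh^D=C_2\log n$, and put $\Psi(p)=\int p_1Q(p^h)$. By (9),
$$|\Psi(p)-F(p)|\lesssim h^{2\beta}+1/n=o(n^{-1/2}).$$

Let $\hat\Psi$ be the U-statistic for the polynomial functional $\Psi$. It averages, over $i$, the leave-one-out U-statistic for $Q(p^h(X_i))$. This score depends only on the points in $B(X_i,h)$.

Let $H_m$ be the symmetric kernel of the term of multi-degree $m$ in the Taylor expansion of $\Psi$ at $p$. By Cauchy's estimates, $|H_m|\le C^{|m|}h^{-D(|m|-1)}$. The kernel vanishes unless its arguments have diameter at most $2h$. Hoeffding's decomposition and $\binom nj^{-1}\le(j/n)^j$ give
$$\operatorname{Var}\hat\Psi\le\sum_{1\le|m|\le N+1}\frac{\mathbb EH_m^2}{\prod_j\binom n{m_j}}\lesssim\frac1n\sum_{1\le|m|\le N+1}|m|\Big(\frac{C|m|}{nh^D}\Big)^{|m|-1}\lesssim\frac1n$$
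when $C_2$ is large.

Finally, set the score to zero whenever $B(X_i,h)$ contains at least $k=\lceil C_3\log n\rceil$ other points of either sample. The result is $k$-local. The coefficients of $Q$ are at most $C^N$, so this estimator is bounded by $(CC_3)^N\le n^{C_1\log(CC_3)}$. For large $C_3$, it differs from $\hat\Psi$ with probability at most $n^{1-cC_3}$. Taking $C_3$ large enough makes the contribution of that event negligible. ∎

### C.3 Proof of Corollary 10

Suppose $g$ has the stated extension. For $z\in\Pi^2$, we have $|z_j|>a/2$ and $\pi/2-|\arg z_j|\ge a/(2|z_j|)$. So $f(z)=(z_2/z_1)g(z_1/z_2)$ is holomorphic and polynomially bounded on $\Pi^2$, and hence moderate.

Conversely, suppose $f$ is moderate. The identity $z\cdot\nabla f=0$ persists on $\Pi^2$. So $f(w\zeta,\zeta)$ is constant in $\zeta$ on the convex set $\{\zeta\in\Pi:w\zeta\in\Pi\}$. This set is nonempty for every $w\notin(-\infty,0]$, and $g(w)=wf(w\zeta,\zeta)$ defines the extension. For the growth bound, evaluate at
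$$z=t\,(w^{1/2},w^{-1/2}),\qquad t=\frac{a(|w|^{1/2}+|w|^{-1/2})}{\cos(\frac12\arg w)}.$$
There $\operatorname{Re}z_j\ge a$ and $\Lambda(z)\le(t/a)^4$. The corollary now follows from Theorem 9(a). ∎

## D Proof of the Dependence on $k$

Part (a) of Theorem 11 is Lemma 3(a). We prove part (b).

**The score.** Extend $y\mapsto f(e^{y_1},\dots,e^{y_s})$ from $(\log I)^s$ to a compactly supported $C^\gamma$ function $\tilde f$ on $\mathbb R^s$. Define $\tilde f_N$ by multiplying its Fourier transform by $\chi(\cdot/N)$, where $\chi$ is smooth, even, equal to one near zero, and supported in $[-1,1]^s$. Then
$$\|\tilde f-\tilde f_N\|_\infty\lesssim N^{-\gamma},\qquad\|\nabla\tilde f_N\|_\infty\lesssim N^{(1-\gamma)_+}.$$

Put $n_1=n-1$ and $n_2=n$. Let $V_j$ and $Q_j$ be the volume and the $p_j$-probability of the $k$-NN ball of $X_i$ in sample $j$. Use the score $\Xi(-\log V)$, where
$$\Xi=\prod_{j\le s}\prod_{l=k}^{n_j}\Big(1-\frac{\partial_j}l\Big)\tilde f_N.$$
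Given $X_i$, the $Q_j$ are independent uniform order statistics. So $-\log Q_j$ has the law of $\sum_{l=k}^{n_j}\epsilon_l/l$, with independent standard exponential $\epsilon_l$. Integration by parts gives $\mathbb E[(v-v'/l)(y+\epsilon_l/l)]=v(y)$ for bounded $v$ with bounded derivative. Hence
$$\mathbb E\,\Xi(y-\log Q)=\tilde f_N(y)\qquad\text{for all }y.\tag{15}$$

**Its size.** Up to a translation, the operator in each variable has symbol $\sigma(t)=\prod_l(1-it/l)e^{it/l}$. For real $t$,
$$\log|\sigma(t)|^2=\sum_l\log(1+t^2/l^2)\le\min\{2t^2/k,\ \pi|t|\},\qquad\Big|\frac{\sigma'(t)}{\sigma(t)}\Big|\le\frac{2|t|}k.$$
On functions with spectrum in $[-N,N]$, its $L^\infty$ operator norm is at most $C\sup_{|t|\le2N}(|\sigma|+N|\sigma'|)$. To see this, cut off the symbol, rescale, and bound the $L^1$ norm of its Fourier transform by its $H^1$ norm.

Take $N=cT$. Then $N^2/k\lesssim\log^2n$ and $\min\{N^2/k,N\}\lesssim c\log n$. Given $\eta>0$, a small enough $c$ therefore yields
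$$\|\Xi\|_\infty+\|\nabla\Xi\|_\infty\lesssim\Theta:=n^\eta T^{(1-\gamma)_+}.$$

**Bias and variance.** Put $r=C((k+\log n)/n)^{1/D}$. With probability at least $1-n^{-4}$, the following statements hold.

1. All $k$-NN radii are at most $r$.
2. Every observation has $O(k+\log n)$ first-sample points within distance $r$.
3. At every $X_i$ and for each sample, the volume $V_j'$ of the $(k+1)$-NN ball satisfies $\log(V_j'/V_j)\lesssim(\log n)/k$.

The first two follow from Chernoff bounds. For the third, let $Q_j'$ be the probability of the $(k+1)$-NN ball. Then $\log(V_j'/V_j)\le(b/a)\log(Q_j'/Q_j)$, and $k\log(Q_j'/Q_j)$ is standard exponential.

On this event, the symmetry of balls gives $\log(Q_j/V_j)=\log p_j(X_i)+O(r^{\beta'})$. By (15), the bias is $O(T^{-\gamma}+\Theta r^{\beta'})$.

On the same event, deleting one observation changes $n\hat F$ by $O(\Theta\log^2n)$. Off the event, the change is $O(n\Theta)$. The Efron–Stein inequality gives $\operatorname{Var}\hat F\lessapprox\Theta^2/n$. Altogether,
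$$R_{n,k}(f)\lesssim T^{-\gamma}\Big(1+n^{2\eta}k^{\gamma'/2}\big((k/n)^{\beta'/D}+n^{-1/2}\big)\Big).$$
For $k\le n^\nu$ and $\eta$ small, the factor in parentheses is bounded. ∎
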